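# A Short Proof of Nash Equilibrium Convergence for No-Regret Learning in Strongly Monotone Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits a theorem on online games with $N$ agents and continuous actions. The theorem concerns $m$-strongly monotone games in which each agent's gradient is $L$-Lipschitz in the actions of the others. It says that if $m>2L\sqrt{N-1}$, then all no-regret play approaches the Nash equilibrium on average. It also bounds the distance from the equilibrium to the best actions in hindsight. We obtain both statements by substitution in a single elementary inequality. The argument bypasses the strong convexity estimates of the original proof, improves the distance bound, and needs only $m>L\sqrt{N-1}$. A quadratic game shows that this threshold is optimal for every $N\ge2$.

## 1 Introduction

Online convex optimization judges a sequence of decisions by its regret against the best fixed decision in hindsight (Zinkevich, 2003). When several agents learn at once, each one's loss depends on what the others do, and small regret need not bring play close to a Nash equilibrium. Convergence results for strongly monotone games therefore usually treat a particular update rule, such as mirror descent (Bravo et al., 2018) or dual averaging (Mertikopoulos & Zhou, 2019).

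Results that cover every no-regret algorithm need more structure. Even-Dar et al. (2009) obtain one for socially concave games by adding up the agents' regrets. For strongly monotone games, Anonymous (n.d., Theorem 1), hereafter *the source paper*, proves the theorem described in the abstract. Its proof is the only one we know. It first shows that each loss is strongly convex in the agent's own action. It then splits each regret into two sums, applies strong convexity to both, and absorbs the cross terms by Young's inequality with a tuned parameter. A separate chain of inequalities handles the best actions in hindsight. The weaker condition $m>L\sqrt{N-1}$ appears in the source paper and in Wang et al. (2023), but only for the best response algorithm.

In this paper, we replace these steps with one inequality for the agents' gradients. Evaluating it at the best actions in hindsight gives the distance bound. Integrating it from the equilibrium to the played action gives convergence, and does so under the best response condition $m>L\sqrt{N-1}$.

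The ingredients have precedents. The sum of unilateral deviation losses that we differentiate goes back to Nikaidô & Isoda (1955) and Rosen (1965). Integrating a gradient along a segment is a textbook device, which Liu et al. (2026) combine with a Lipschitz bound in the opponent's action for two-player zero-sum games. The count that produces $\sqrt{N-1}$ is in the source paper, and its combination with the Cauchy–Schwarz inequality is in Wang et al. (2023, Proposition 1). For a single episode, our distance bound is their best response estimate. The step that we have not seen in this context is to compare the gradients with those at a profile in which *all* agents move toward the equilibrium together.

Section 2 fixes the setting, Section 3 states the theorem, Section 4 shows that its condition is tight, and Section 5 concludes. The complete proof of the theorem is in Appendices 6.1 and 6.2.

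## 2 Problem Definition

Agent $i\in\{1,\dots,N\}$ chooses an action $x_i$ in a convex set $\mathcal X_i\subseteq\mathbb R^{d_i}$ and incurs the loss $\mathcal C_i(x_i,x_{-i})$, where $x_{-i}$ lists the other agents' actions. We write $\mathcal X=\prod_i\mathcal X_i$ and use Euclidean norms throughout.

**Assumption 1.** *Each $\mathcal C_i$ is continuously differentiable in $x_i$, and the partial gradient $\nabla_i\mathcal C_i(x_i,x_{-i})$ is $L$-Lipschitz in $x_{-i}$ for every $x_i$.*

**Assumption 2.** *The game is $m$-strongly monotone with $m>0$: for all $x,x'\in\mathcal X$,*

$$\sum_i\langle\nabla_i\mathcal C_i(x)-\nabla_i\mathcal C_i(x'),\,x_i-x_i'\rangle\ge m\|x-x'\|^2.\tag{1}$$

Both assumptions are among the hypotheses of the source paper. We do not need its other boundedness and Lipschitz assumptions.

Let $x^*$ be the Nash equilibrium, so that $x_i^*$ minimizes $\mathcal C_i(\cdot,x_{-i}^*)$ over $\mathcal X_i$. Given played actions $x_1,\dots,x_T\in\mathcal X$, let $y_i^*$ minimize $\sum_t\mathcal C_i(\cdot,x_{-i,t})$ over $\mathcal X_i$, and put $y^*=(y_1^*,\dots,y_N^*)$. As in the source theorem, these points are taken as given. They exist, for example, when the sets are compact and the losses are continuous (Rosen, 1965). Their first-order optimality conditions, summed over the agents, say that for all $z\in\mathcal X$,

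$$\sum_i\langle\nabla_i\mathcal C_i(x^*),\,z_i-x_i^*\rangle\ge0,\tag{2}$$

$$\sum_t\sum_i\langle\nabla_i\mathcal C_i(y_i^*,x_{-i,t}),\,z_i-y_i^*\rangle\ge0.\tag{3}$$

The regret of agent $i$ is

$$\mathrm{Reg}_i=\sum_{t=1}^T\big(\mathcal C_i(x_t)-\mathcal C_i(y_i^*,x_{-i,t})\big).$$

Play is *no-regret* if $\mathrm{Reg}_i\le\mathcal O(T^a)$ for all $i$ and some $a\in[0,1)$. We abbreviate

$$\kappa=L\sqrt{N-1}.$$

## 3 Nash Equilibrium Convergence of No-Regret Learning

We first recall the standard calculation for one agent, because the proof for games has the same form.

### 3.1 Single-Agent Learning

Let $N=1$ and place the origin at $x^*$. Conditions (1) and (2) give $\langle\nabla\mathcal C(z),z\rangle\ge m\|z\|^2$, and hence

$$\mathcal C(x)-\mathcal C(0)=\int_0^1\langle\nabla\mathcal C(sx),x\rangle\,ds\ge\int_0^1ms\|x\|^2\,ds=\frac m2\|x\|^2.$$

Summing over the episodes bounds $\frac m2\sum_t\|x_t\|^2$ by the regret.

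### 3.2 Multi-Agent Games

In a game, the same calculation evaluates the gradient of agent $i$ at $(sx_i,x_{-i})$, whereas strong monotonicity controls the gradients at the common point $sx$. Moving the opponents from $x_{-i}$ to $sx_{-i}$ costs at most $\kappa(1-s)\|x\|^2$ in total. The factor $ms$ thus becomes $ms-\kappa(1-s)$, whose integral is $(m-\kappa)/2$.

**Theorem 1.** *Under Assumptions 1 and 2, every sequence $x_1,\dots,x_T\in\mathcal X$ satisfies*

1. $\displaystyle\|x^*-y^*\|\le\frac{\kappa}{mT}\sum_{t=1}^T\|x_t-x^*\|$;

2. $\displaystyle\frac{m-\kappa}{2}\sum_{t=1}^T\|x_t-x^*\|^2\le\sum_{i=1}^N\mathrm{Reg}_i$.

*In particular, if $m>L\sqrt{N-1}$ and $\mathrm{Reg}_i\le\mathcal O(T^a)$ for all $i$, then $\sum_{t=1}^T\|x_t-x^*\|^2=\mathcal O(T^a)$.*

Appendix 6.2 derives both statements from the inequality in Appendix 6.1.

**Remark 1.** *The source theorem has $NL$ in place of $\kappa$ in the first statement, and assumes $m>2\kappa$ for the final conclusion. Since $\kappa\le NL$, Theorem 1 contains it in full.*

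**Remark 2.** *The proof uses (1) and (2) only through their consequence $\sum_i\langle\nabla_i\mathcal C_i(z),z_i-x_i^*\rangle\ge m\|z-x^*\|^2$. The theorem therefore also holds for equilibria that are strongly stable in this sense (Mertikopoulos & Zhou, 2019), even if the losses are not convex.*

## 4 Tightness of the Sufficient Condition

Quadratic games can have coarse correlated equilibria that differ from their Nash equilibrium (Ray & Sen Gupta, 2013; Dokka et al., 2020). An example of this kind shows that the second statement of Theorem 1 is exact. It plays no part in the proof of that theorem.

**Theorem 2.** *For every $N\ge2$ and $m,L>0$, there are a game satisfying Assumptions 1 and 2 and a sequence of actions such that $\|x_t-x^*\|^2=N$ for all $t$ and*

$$\frac{m-\kappa}{2}\,T\le\mathrm{Reg}_i\le\frac{m-\kappa}{2}\,T+\kappa$$

*for all $i$ and $T$. The left inequality is an equality when $T$ is even.*

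The construction is in Appendix 6.3. When $m\le L\sqrt{N-1}$, every regret in this example is at most $\kappa$, yet play stays at a fixed distance from the equilibrium.

**Remark 3.** *The example also explains the factor 2 in the source paper, whose argument uses strong monotonicity only through the strong convexity of the individual losses. For $m=\kappa$, every loss in the example is $2\kappa$-strongly convex in the agent's own action, and convergence fails. Individual strong convexity and Assumption 1 alone therefore cannot give a threshold below $2\kappa$.*

## 5 Conclusion

We derived both parts of the source paper's main theorem from one gradient inequality. Applying strong monotonicity along the segment from the equilibrium to the played action shortens the proof and halves the threshold. In terms of $m$, $L$ and $N$, the condition $m>L\sqrt{N-1}$ is exactly what guarantees time-averaged convergence of all no-regret play.

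## References

Anonymous. No-regret learning in strongly monotone games converges to a Nash equilibrium. Manuscript under double-blind review, n.d.

Mario Bravo, David S. Leslie, and Panayotis Mertikopoulos. Bandit learning in concave $N$-person games. *Advances in Neural Information Processing Systems*, 31, 2018.

Trivikram Dokka, Hervé Moulin, Indrajit Ray, and Sonali Sen Gupta. Equilibrium design by coarse correlation in quadratic games. Lancaster University Economics Working Paper 2020/014, 2020.

Eyal Even-Dar, Yishay Mansour, and Uri Nadav. On the convergence of regret minimization dynamics in concave games. In *ACM Symposium on Theory of Computing*, 2009.

Yuhang Liu, Zi'ang Yan, Wenjun Mei, and Wenxiao Zhao. Forgetting-factor regret for online zero-sum games. *arXiv preprint arXiv:2607.07078*, 2026.

Panayotis Mertikopoulos and Zhengyuan Zhou. Learning in games with continuous action sets and unknown payoff functions. *Mathematical Programming*, 173:465–507, 2019.

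Hukukane Nikaidô and Kazuo Isoda. Note on non-cooperative convex games. *Pacific Journal of Mathematics*, 5:807–815, 1955.

Indrajit Ray and Sonali Sen Gupta. Coarse correlated equilibria in linear duopoly games. *International Journal of Game Theory*, 42, 2013.

J. Ben Rosen. Existence and uniqueness of equilibrium points for concave $n$-person games. *Econometrica*, 33:520–534, 1965.

Zifan Wang, Yi Shen, Michael M. Zavlanos, and Karl H. Johansson. Convergence analysis of the best response algorithm for time-varying games. *arXiv preprint arXiv:2309.00307*, 2023.

Martin Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. In *International Conference on Machine Learning*, 2003.

## 6 Appendix

### 6.1 Auxiliary Lemma

Translate the action sets so that $x^*=0$, and write $G(z,x)=\big(\nabla_i\mathcal C_i(z_i,x_{-i})\big)_{i=1}^N$.

**Lemma 1.** *For all $x,z\in\mathcal X$ and $w\in\{z,0\}$,*

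$$\langle G(z,x),z\rangle\ge m\|z\|^2-\kappa\|x-w\|\,\|z\|.\tag{4}$$

*Proof.* We have $\langle G(z,w),z\rangle\ge m\|z\|^2$. For $w=z$, this is (1) for the pair $z,0$, added to (2). For $w=0$, apply the case just proved to each of the $N$ profiles $(z_i,0_{-i})$ and sum. By Assumption 1,

$$\|G(z,x)-G(z,w)\|^2\le L^2\sum_i\|x_{-i}-w_{-i}\|^2=\kappa^2\|x-w\|^2,$$

so (4) follows from the Cauchy–Schwarz inequality. □

### 6.2 Proof of Theorem 1

*Statement 1.* Take $x=x_t$, $z=y^*$ and $w=0$ in (4), and sum over $t$. The left side is nonpositive by (3) at the point $0$, so

$$mT\|y^*\|^2\le\kappa\|y^*\|\sum_t\|x_t\|.$$

Divide by $mT\|y^*\|$, the case $y^*=0$ being trivial.

*Statement 2.* Take $z=w=sx$ in (4), for $0<s\le1$. Dividing by $s$ and integrating gives

$$\sum_i\big(\mathcal C_i(x)-\mathcal C_i(0,x_{-i})\big)=\int_0^1\langle G(sx,x),x\rangle\,ds\ge\|x\|^2\int_0^1\big(ms-\kappa(1-s)\big)\,ds=\frac{m-\kappa}{2}\|x\|^2.$$

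Put $x=x_t$ and sum over $t$. The left side is then at most $\sum_i\mathrm{Reg}_i$, because the fixed action $0$ does no better than $y_i^*$. □

### 6.3 Proof of Theorem 2

Let $\mathcal X_i=[-1,1]$, $b=\kappa/(N-1)$, and

$$\mathcal C_i(x)=\frac{m+\kappa}{2}\,x_i^2-b\,x_i\sum_{j\ne i}x_j.$$

The gradient $\nabla_i\mathcal C_i(x)=(m+\kappa)x_i-b\sum_{j\ne i}x_j$ is Lipschitz in $x_{-i}$ with constant $b\sqrt{N-1}=L$. The vector of these gradients is $Ax$, where $A=(m+\kappa+b)I-b\mathbf 1\mathbf 1^\top$ is symmetric with smallest eigenvalue $m+\kappa+b-bN=m$. Hence the game is $m$-strongly monotone, and its equilibrium is $x^*=0$.

Let $x_t=(-1)^t\mathbf 1$. Then $\|x_t\|^2=N$ and $\mathcal C_i(x_t)=(m-\kappa)/2$. A fixed action $y\in[-1,1]$ has total loss

$$\sum_{t=1}^T\mathcal C_i(y,x_{-i,t})=\frac{(m+\kappa)T}{2}\,y^2-\kappa y\sum_{t=1}^T(-1)^t.$$

The last sum is $0$ for even $T$ and $-1$ for odd $T$. The minimum over $y$ is therefore $0$ for even $T$ and lies in $[-\kappa,0]$ for odd $T$. Subtracting it from $(m-\kappa)T/2$ gives the stated bounds on $\mathrm{Reg}_i$. □
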